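# A Cube-Root Error Floor for Smooth Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth sparse coding averages a sample with similar samples before encoding it. We determine how much one round of smoothing, with nonnegative weights and a given dictionary, can reduce the worst-case squared error. The data are $s$-sparse signals in $\mathbb R^d$ with standard Gaussian noise, and a fraction $e^{-\ell}\le 1/2$ of the $n$ samples share the signal being estimated.

For $s$ above an absolute constant, every similarity function fixed in advance has error at least of order $\min\{s,\ s^{1/3}\ell^{2/3}+\ell\sqrt{s/\log n}\}$. This holds for the lasso and for marginal regression over any dictionary of rank at least $s$. For weights that decrease with Euclidean distance, even if an oracle chooses them, $d$ replaces $s$ under the square root. Both rates are attained for orthonormal dictionaries when the nonzero coefficients exceed a logarithmic threshold, $n\ge d^3$ and $\ell\le\frac14\log n$.

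For the smoothing step alone, with unlimited samples and $1\ll\ell\ll d^{1/4}$, the optimal error over bounded, possibly randomized similarities is asymptotic to $(9d\ell^2)^{1/3}$.

## 1 Introduction

Sparse coding ordinarily treats each sample separately. Balasubramanian, Yu and Lebanon [1] proposed fitting each code to a kernel-weighted neighborhood instead. They argue that this lowers the mean squared error for a given dictionary by lowering the variance, and they suggest that better distances and non-constant bandwidths could help further. We ask how large the gain can be.

Suppose half of the samples are noisy copies of the signal we want. One might expect the error to fall from order $s$ to a constant as $n$ grows. In the worst case it stays above a constant times $s^{1/3}$, whatever similarity function is fixed in advance.

The Gaussian kernel shows where the exponent comes from. Neighbors are selected for resembling the noisy sample, so their average retains a fraction $a$ of its noise. This costs $a^2s$. The kernel also mixes signals within squared distance about $\ell/a$, and balancing the two costs gives $s^{1/3}\ell^{2/3}$. The main task is to prove that this trade-off binds every similarity, without assuming smoothness, symmetry or translation invariance.

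In the Gaussian noise model of Section 3, we contribute: (1) a lower bound for all fixed nonnegative similarities, (2) a larger lower bound for oracle weights that decrease with Euclidean distance, (3) matching upper bounds for orthonormal dictionaries, strong coefficients and large samples, and (4) the exact leading constant for population smoothing when $1\ll\ell\ll d^{1/4}$. In that last setting, randomizing the Gaussian bandwidth gains a factor $3^{1/3}$ over the best fixed bandwidth, and no bounded similarity gains more.

## 2 Related work

The smoothing step is one iteration of mean shift [2], and on image patches it is a form of non-local means [3]. The theorems of [1] compare empirical and population reconstruction errors and do not quantify the gain from smoothing. Lower bounds for non-local means and related filters appear in [4, 5]. They concern edges in images and particular families of weights.

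The closest result we know is due to Shen et al. [6]. For noisy samples from a manifold with fixed geometric parameters, they show that one average over a Euclidean ball estimates the signal with squared error $O(\sqrt{d\log d})$, in units of the noise variance. Their model differs from ours. Here we obtain matching upper and lower bounds, including the dependence on $n$, and we optimize over the similarity. We know of no earlier statement of the cube-root floor or its constant.

Several ingredients are borrowed. Suppressing a sample's own weight in high dimension is recommended in [7]. The correction in Theorem 1(b) is a version of Tweedie's formula [8]; see [9] for an empirical Bayes view of multilayer attention. Our bias estimate resembles the analysis of exponential weights [10]. Averaging the derivative of a log-partition function over a random parameter is a device used in [11], and the Gaussian rotation in Section 6 is due to Maurey and Pisier [12].

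## 3 Smooth Sparse Coding of Noisy Samples

**Notations:** We write $|\cdot|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto $V$. The $i$-th coordinate of $x$ is $x^{(i)}$, and $x_T$ is $x$ with the coordinates outside $T$ set to zero. The letters $c,C$ denote positive absolute constants.

The dictionary $D\in\mathbb R^{d\times K}$ has unit columns $d_i$ and rank at least $s$. We observe
$$x_j=\theta_j+z_j,\qquad \theta_j=D\beta_j,\qquad j=0,\dots,n,$$
with independent $z_j\sim N(0,I_d)$. The sample to be coded is the *query* $x_0$, and we abbreviate $x=x_0$, $\theta=\theta_0$, $z=z_0$.

Fix $1\le m\le n/2$ and $b\ge0$. Let $\Theta$ be the set of configurations in which $\theta_1=\dots=\theta_m=\theta$ and every $\beta_j$ has at most $s$ nonzero entries, each of magnitude at least $b$. Put
$$\ell=\log\frac nm,\qquad \Psi(p)=\min\Big\{s,\ \max\Big(s^{1/3}\ell^{2/3},\ \ell\sqrt{p/\log n}\Big)\Big\}.$$
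Since $\min(s,s^{1/3}\ell^{2/3})\le\sqrt{s\ell}$ and $\ell\le\log n$,
$$\Psi(p)^2\le p\ell\qquad\text{for }p\ge s.\tag{1}$$

For weights $w_j\ge0$ summing to one, let $\bar x=\sum_jw_jx_j$. The coding objective $\sum_jw_j|x_j-D\beta|^2$ of [1] equals $|\bar x-D\beta|^2$ plus a term free of $\beta$. Its marginal regression coefficients are $d_i^\top\bar x$. Both versions of the method therefore encode $\bar x$.

### 3.1 The choice of weights

A *similarity* is a Borel function $\kappa:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ with $\kappa(x,x)>0$. It defines $w_j\propto\kappa(x_j,x)$. It may depend on $D,s,b,m,n$, but not on the unknown configuration. This allows any distance, any nonnegative kernel, and a bandwidth that varies with both arguments.

Weights are *distance-monotone* if $w_i\ge w_j$ whenever $i,j\ge1$ and $|x_i-x|\le|x_j-x|$. They may depend on all the samples and signals. Examples are nearest-neighbor weights and the Euclidean tricube kernel with any data-driven bandwidth.

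### 3.2 The coding step

A *reconstruction* of $y$ is one of the following:

- the marginal regression fit $\sum_{i\in S}d_id_i^\top y$, for any set $S$;
- the least squares fit of $y$ on any set of atoms;
- the lasso fit $D\hat\beta$, where $\hat\beta$ minimizes $|y-D\beta|$ subject to $\|\beta\|_1\le\lambda$, for any $\lambda\ge0$.

Let $\mathcal L(y,\theta)$ be the infimum of $|\hat\theta-\theta|^2$ over all reconstructions $\hat\theta$ of $y$. A lower bound on $\mathcal L$ thus applies to every way of tuning these coders.

## 4 Marginal Regression with Optimal Smoothing

In this section $D$ is an orthonormal basis, and we choose coordinates so that $D=I$. Set $t=8\sqrt{\log(d\log n)}$.

**Algorithm 1** (with parameter $0<a\le1/10$).

1. Take $T=\{1,\dots,d\}$ and $p=d$ (the *Euclidean version*), or $T=\{i:|x^{(i)}|>t\}$ and $p=s$ (the *screened version*).
2. Compute $\bar x$ using $\kappa(x,x)=e^{-dt^2}$ and, for $x'\ne x$,
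$$\kappa(x',x)=\exp\Big(-\frac{a\,|(x'-x)_T|^2}{2(1-a)}\Big)\,\mathbf 1\{\|x'_{T^c}\|_\infty\le t\}.$$
3. Return $\hat\theta^{(i)}=\bar x^{(i)}\mathbf 1\{|\bar x^{(i)}|>t\}$.

Both versions use a similarity. The Euclidean weights are also distance-monotone.

**Theorem 1.** *Let $D$ be an orthonormal basis, $n\ge d^3$, $n^{3/4}\le m\le n/2$ and $b\ge2t$.*

*(a) If $\Psi(p)<s$, either version with $a=\frac1{10}\min\{(\ell/s)^{1/3},\sqrt{(\log n)/p}\}$ satisfies*
$$\sup_\Theta E|\hat\theta-\theta|^2\le C\,\Psi(p).$$
*If $\Psi(p)=s$, the same bound holds without smoothing, that is, with $\bar x=x$.*

*(b) In the screened version with $a=\frac1{10}\min\{1,\sqrt{(\log n)/s}\}$, the estimate $(\bar x-ax)_T/(1-a)$ has mean squared error at most $C\ell\,(1+\sqrt{s/\log n})$ on $\Theta$.*

*Proof.* The stated values of $a$ satisfy $a\le1/10$, $1/a\le C\sqrt d$ and $e^{5a^2p}\le n^{1/20}$.

*A crude bound.* The entropy of $w$ is at most $\log(n+1)$, and its normalizing sum is at least $e^{-dt^2}$. Hence
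$$|(\bar x-x)_T|^2\le\frac2a\sum_jw_j\log\frac1{\kappa(x_j,x)}\le\frac2a\big(\log(n+1)+dt^2\big).$$
Outside $T$, the coordinates of $x$ and $\bar x$ have magnitude at most $t$. Every estimate in the theorem therefore has squared error at most $Cd^{3/2}\log n+2|z|^2$.

The event $\mathcal E_1=\{\|z\|_\infty\le t/2\}$ fails with probability at most $2d(d\log n)^{-8}$, so its complement contributes $O(1)$ to the risk. Let $S$ be the support of $\theta$. On $\mathcal E_1$ the unsmoothed estimate has error $|z_S|^2$, which settles the case $\Psi(p)=s$. Also, on $\mathcal E_1$ the set $T$ equals a deterministic set $T_0$, either $\{1,\dots,d\}$ or $S$.

*Moments of the weights.* Let $I_j$ be the indicator in step 2 for $x_j$, computed with $T_0$. It is independent of the coordinates in $T_0$, and $EI_j\ge1/2$ for $1\le j\le m$. From now on restrict all vectors to $T_0$. For $j\ge1$ put
$$\Delta_j=\theta_j-\theta,\qquad y_j=z-\Delta_j,\qquad \xi_j=z_j-ay_j,\qquad q_j=e^{a\langle z,\Delta_j\rangle-a|\Delta_j|^2/2},$$
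$$f_0=(1-a)^{|T_0|/2}e^{-a|z|^2/2},\qquad \gamma_j=\frac{I_j}{f_0}\exp\Big(-\frac{a|x_j-x|^2}{2(1-a)}\Big).$$
Given $z$, tilting the law of $z_j$ by $\gamma_j$ gives $N(ay_j,(1-a)I)$. Tilting by $\gamma_j^2$ gives the same law with $2a/(1+a)$ in place of $a$. Completing the square yields
$$E[\gamma_j\mid z]=q_j\,EI_j,\qquad E[\gamma_j\xi_j\mid z]=0,$$
$$E[\gamma_j^2\mid z]\le q_j^2(1-a^2)^{-p/2}e^{a^2|y_j|^2},\qquad E[\gamma_j^2|\xi_j|^2\mid z]\le(p+a^2|y_j|^2)\,E[\gamma_j^2\mid z].$$
Use $p+v\le pe^v$ and $|y_j|^2\le2|z|^2+2|\Delta_j|^2$, and integrate over $z$. Both $E\gamma_j^2$ and $E\gamma_j^2|\xi_j|^2/p$ are then at most
$$\big((1-a^2)(1-8a^2)\big)^{-p/2}\exp\Big(\Big(\frac{2a^2}{1-8a^2}+4a^2-a\Big)|\Delta_j|^2\Big)\le e^{5a^2p}.$$
By Chebyshev's inequality given $z$, the event $\mathcal E_2=\{\sum_{j=1}^m\gamma_j\ge m/4\}$ fails with probability at most $16n^{1/20}/m\le16n^{-7/10}$. By the crude bound, $\mathcal E_1\setminus\mathcal E_2$ contributes $O(1)$.

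*The main event.* On $\mathcal E=\mathcal E_1\cap\mathcal E_2$ we have $w_j\le4\gamma_j/m$. Also $w_0\le4/m$, because $f_0\ge e^{-dt^2}$ there. Write $\bar x-\theta=az+e$, where
$$e=(1-a)w_0z+\sum_{j\ge1}w_j\xi_j+(1-a)\sum_{j\ge1}w_j\Delta_j.$$
The $\gamma_j\xi_j$ are independent and centered given $z$. So the first two terms have second moments on $\mathcal E$ at most $16d/m^2$ and $16dn^{21/20}/m^2$, both $O(1)$.

For the third term let $X=|\sum_jw_j\Delta_j|^2\mathbf 1_{\mathcal E}$. By convexity and the identity $Eq_j=e^{-(a-a^2)|\Delta_j|^2/2}$,
$$Ee^{aX/4}\le1+\frac4m\sum_{j\ge1}e^{a|\Delta_j|^2/4}Eq_j\le1+4e^\ell.$$
Jensen's inequality now gives $E|e|^2\mathbf 1_{\mathcal E}\le C\ell/a$. This proves (b), where the error on $\mathcal E$ is $e/(1-a)$.

For (a), thresholding at most doubles the error of a coordinate in $S$, since $b\ge2t$. A coordinate in $T_0\setminus S$ survives only if $|e^{(i)}|>t/2\ge|az^{(i)}|$. Coordinates outside $T_0$ do not survive. Thus $|\hat\theta-\theta|^2\le8a^2|z_S|^2+8|e|^2$ on $\mathcal E$, and the risk is at most $C(a^2s+\ell/a)\le C\Psi(p)$. ∎

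## 5 Lower Bounds for Smooth Sparse Coding

Neither rate in Theorem 1(a) can be improved within its class of weights. The next two theorems hold for every dictionary in Section 3, every $b$, and all $1\le m\le n/2$. The number $s_0$ is an absolute constant.

**Theorem 2.** *If $s\ge s_0$, every similarity satisfies*
$$\sup_\Theta E\,\mathcal L(\bar x,\theta)\ge c\,\Psi(s).$$

**Theorem 3.** *If $s\ge s_0$, there is a configuration in $\Theta$ with two distinct signals for which*
$$E\inf_w\mathcal L(\bar x,\theta)\ge c\,\Psi(d),$$
*where the infimum is over all distance-monotone weights.*

In particular, when $s\le\sqrt{d/\log n}$, distance-monotone smoothing leaves an error of order $s$. Both theorems use the following lemma, which says that coding cannot repair errors along the active atoms.

**Lemma 1.** *Let $U$ be the span of $s$ linearly independent atoms. There are $\theta_*\in U$, a subspace $V_1\subset U$ of dimension $s-1$, and $\epsilon>0$ such that the following holds for all large $A$. If $\theta\in U$ and $y\in\mathbb R^d$ lie within $A\epsilon$ of $A\theta_*$, then the $s$ coefficients of $\theta$ have magnitude at least $b$, and*
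$$\mathcal L(y,\theta)\ge|P_{V_1}(y-\theta)|^2.$$

*Proof.* Marginal regression and least squares return $Qy$, with $Q$ in a finite set of symmetric matrices. The lasso projects $y$ onto a ball of the polyhedral norm
$$N(v)=\min\{\|\beta\|_1:D\beta=v\}=\max_i\langle f_i,v\rangle$$
on the range of $D$. By avoiding finitely many proper subspaces of $U$, choose $\theta_*$ so that:

- its $s$ coefficients are nonzero;
- every $Q$ that fixes $\theta_*$ fixes $U$ pointwise;
- any two functionals $f_i$ that agree at $\theta_*$ agree on $U$.

The functionals that are maximal at $\theta_*$ have a common nonzero restriction to $U$. Let $V_1$ be its kernel. Near $\theta_*$ no other functional is maximal, so $N$ is locally constant along $V_1$.

The claim about coefficients holds for small $\epsilon$ and large $A$. For the inequality, rescale to $A=1$. It is trivial for a reconstruction with $|\hat\theta-\theta|\ge2\epsilon$, so assume $|\hat\theta-\theta_*|\le3\epsilon$, with $\epsilon$ small.

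If $\hat\theta=Qy$, this forces $Q\theta_*=\theta_*$, and then $P_UQ=P_U$ by symmetry. If $\hat\theta$ is a lasso fit, small moves along $V_1$ remain feasible, so $y-\hat\theta\perp V_1$. In both cases $P_{V_1}\hat\theta=P_{V_1}y$. ∎

Fix a unit vector $v_0\in V_1$, and let $V=V_1\cap v_0^\perp$ and $k=\dim V=s-2$.

### 5.1 Arbitrary similarities

The proof has two main ideas. If the error is small, a cluster loses little weight under a short move away from the query. Given the query, that short move is exchangeable with a much longer move in a random direction.

*Proof of Theorem 2.* Let
$$\rho=\tfrac14\min\big\{k,\ \max\big(k^{1/3}\ell^{2/3},\ \ell\sqrt{k/\log n}\big)\big\}.$$
Then $\rho\ge\Psi(s)/8$, and $\rho$ is large when $s_0$ is large. As in (1), $\rho^2\le k\ell/16$. Put $r=\delta\rho$ for a small absolute constant $\delta$. We assume that the supremum in the theorem is at most $r/4$ and derive a contradiction.

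*Step 1: two random configurations.* Let $\theta=A\theta_*+g$ with $g\sim N(0,P_V)$. Samples $0,\dots,m$ carry $\theta$ and the others carry $\theta+\Delta$. In the *near* configuration, $\Delta\sim N(0,(\rho/k)P_V)$ independently. In the *far* configuration, $\Delta=Bv_0$.

Let $Z_1,Z_2$ be the sums of $\kappa(x_j,x)$ over the two groups, and $W=Z_2/(Z_1+Z_2)$. Let $e_1,e_2$ be the $\kappa$-weighted averages of the $z_j$ within the groups, with $e_2=0$ if $Z_2=0$. Then
$$e:=\bar x-\theta=(1-W)e_1+W(e_2+\Delta).\tag{2}$$
Put $\zeta=\max_j|z_j|$, so that $|e|\le|\Delta|+\zeta$. Lemma 1 applies when $|g|+|\Delta|+\zeta\le A\epsilon$. By dominated convergence, for fixed $B$ and large $A$ we have $E|P_{V_1}e|^2\le r/2$ in both configurations.

In the far configuration,
$$BW\le|P_{V_1}e|+\zeta,\qquad |P_Ve_1|\le|P_Ve|+2W\zeta.$$
Since $EW^2\zeta^2\le(EW^2\,E\zeta^4)^{1/2}$, choosing first $B$ and then $A$ large gives
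$$E|P_Ve_1|^2\le r.\tag{3}$$
The law of $e_1$ is the same in both configurations. From now on we use the near one.

*Step 2: a short move.* The vector $\xi=(g-P_Vz)/2$ has law $N(0,P_V/2)$ and is independent of $x$, while $\theta-\xi$ is a function of $x$. Define $\eta>0$ by $(1+\eta)^2=1+2\rho/k$, and put $u=\eta\xi$. Note that $\rho/(2k)\le\eta\le\rho/k$.

With $E'$ denoting expectation over a fresh $z'\sim N(0,I_d)$, define
$$\psi_x(y)=\sup\Big\{q>0:\ (n-m)\,E'\min\big(\kappa(y+z',x)/q,\,1\big)\ge\tfrac1{16}\Big\},$$
where $\sup\emptyset=0$. The expectation is continuous and nonincreasing in $q$. So for $q>0$, the inequality in braces holds exactly when $\psi_x(y)\ge q$. Now let $q>0$ be a median of $Z_1$ given $(x,\theta)$. We claim that
$$P\big(\psi_x(\theta+u)\ge q\big)\ge0.9.\tag{4}$$

By (3) and the law of large numbers, with probability at least $0.9$,
$$|\xi|^2\le k,\qquad \langle\xi,z\rangle\le-k/4,\qquad E\big[|P_Ve_1|^2\mid x,\theta\big]\le32r.$$
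Fix such a pair $(x,\theta)$. Put $\nu=16\sqrt r$ and $H=\min(2\nu,\sqrt{8\log n})$. Then
$$-\langle u,z\rangle\ge2\nu|u|+2,\qquad H|u|+|u|^2/2\le\ell.\tag{5}$$
For the first inequality, $-\langle u,z\rangle\ge\eta k/4$, while $2\nu|u|\le32\sqrt\delta\,\eta k$ and $\eta k\ge\rho/2$.

For the second, $|u|\le\rho/\sqrt k$ gives $|u|^2/2\le\ell/32$. If $4\rho\le k^{1/3}\ell^{2/3}$, then $2\nu|u|\le4\sqrt\delta\,\ell$. Otherwise $4\rho\le\ell\sqrt{k/\log n}$, and $|u|\sqrt{8\log n}\le\ell/\sqrt2$.

Write $Y_j=\langle u,z_j\rangle$ and $\pi_j=\kappa(x_j,x)/Z_1$ for $0\le j\le m$. By Markov's inequality and a Gaussian union bound, with conditional probability at least $\frac12-\frac18-\frac18=\frac14$,
$$Z_1\ge q,\qquad |P_Ve_1|\le\nu,\qquad \min_{1\le j\le m}Y_j\ge-|u|\sqrt{8\log n}.$$
On this event, (5) gives
$$\sum_{j=1}^m\pi_jY_j=\langle u,e_1\rangle-\pi_0Y_0\ge-\nu|u|+\pi_0(2\nu|u|+2).$$
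If $\pi_0>1/2$, the right side is at least $1$, so $\sum_{j=1}^m\pi_je^{Y_j}\ge1$. If $\pi_0\le1/2$, the weighted mean of $Y_1,\dots,Y_m$ is at least $-H|u|$, and Jensen's inequality gives $\sum_{j=1}^m\pi_je^{Y_j}\ge\frac12e^{-H|u|}$.

On the same event, $\min(\kappa(x_j,x)/q,1)\ge\pi_j$. The Gaussian change of measure and (5) therefore give
$$m\,E'\min\Big(\frac{\kappa(\theta+u+z',x)}q,1\Big)=E\Big[\sum_{j=1}^m\min\Big(\frac{\kappa(x_j,x)}q,1\Big)e^{Y_j-|u|^2/2}\ \Big|\ x,\theta\Big]\ge\frac{e^{-\ell}}8.$$
Since $(n-m)/m\ge e^\ell/2$, this proves (4).

*Step 3: a long move.* Given $x$, the vectors $\xi+u$ and $\xi+\Delta$ are jointly Gaussian and centered. Both have covariance $(\frac12+\frac\rho k)P_V$, and their cross-covariance is a multiple of $P_V$. Hence $\theta+u$ and $\theta+\Delta$ are exchangeable given $x$, and
$$P\big(\psi_x(\theta+\Delta)\ge\psi_x(\theta+u)\big)\ge\tfrac12.$$
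With (4), we get $P(\psi_x(\theta+\Delta)\ge q)\ge0.4$.

Fix $(x,\theta,\Delta)$ in that event. The sum $\sum_{j>m}\min(\kappa(x_j,x)/q,1)$ has independent terms in $[0,1]$ and mean $\mu\ge1/16$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu/(4+4\mu)\ge1/68$. In that case $Z_2\ge q/32$. Independently, $Z_1\le q$ with probability at least $1/2$. Thus
$$P(W\ge1/33)\ge1/340.$$

*Step 4: the bias does not cancel.* Condition on $x$, $\theta+\Delta$ and $z_{m+1},\dots,z_n$. This fixes $e_2$, and leaves $\Delta$ Gaussian with covariance $\frac{\rho}{k+2\rho}P_V$. Since $\rho\le k/4$, Anderson's inequality gives
$$P\big(|P_Ve_2+\Delta|^2<\rho/4\big)\le P(\chi_k^2<3k/8)\le1/680.$$
By (2), with probability at least $1/680$,
$$|P_Ve|+|P_Ve_1|\ge W\,|P_Ve_2+\Delta|\ge\sqrt\rho/66.$$
The left side has second moment at most $4r=4\delta\rho$. This is a contradiction for small $\delta$. ∎

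### 5.2 Oracle weights based on Euclidean distance

*Proof of Theorem 3.* Let $\rho=\Psi(d)/16$ and $\Delta=\sqrt\rho\,v_0$. Samples $0,\dots,m$ carry $\theta=A\theta_*$, and the others carry $\theta+\Delta$. Translate so that $\theta=0$ and $x=z$. With probability at least $1/2$,
$$\tfrac12\sqrt d\le|z|\le2\sqrt d,\qquad |\langle z,v_0\rangle|\le\tfrac12\sqrt\rho,\qquad |P_Vz|\ge\tfrac34\sqrt s.$$
Fix such a $z$, and put $\hat z=z/|z|$ and $\omega=v_0+P_Vz/|P_Vz|$. Then $\omega\in V_1$, $|\omega|^2=2$, and
$$\langle\omega,z\rangle\ge\sqrt s/2\ge\sqrt\rho=\langle\omega,\Delta\rangle.$$
Call $\langle\omega,x_j\rangle$ the *score* of $x_j$, and call $x_j$ *high* if its score is at least $\sqrt\rho$. The query is high. We will show that every nearest-neighbor average has score at least $c\sqrt\rho$, with constant probability.

*One ball.* Let $\mathcal B$ be a ball centered at $z$, or all of $\mathbb R^d$. Let $F_1,F_2$ be its probabilities under $N(0,I)$ and $N(\Delta,I)$. Suppose its expected sample count $\mu=mF_1+(n-m)F_2$ is at least $1/2$.

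Condition on $x_j\in\mathcal B$ and on the part of $z_j$ orthogonal to $\omega$. Then $\langle\omega,z_j\rangle$ is an $N(0,2)$ variable restricted to an interval with nonnegative midpoint. Consequently, given $x_j\in\mathcal B$, the negative part of the score has second moment at most $2$. For the same reason, a sample of the second group is high with conditional probability at least $1/2$.

We claim that $\mathcal B$ contains at least $\mu/18$ high samples in expectation. If $(n-m)F_2\ge mF_1/8$, the second group supplies them. Otherwise $F_2/F_1\le e^{-\ell}/4$ and $mF_1\ge8\mu/9$.

In this case put $\tau=|z-\Delta|-|z|\in[0,2\rho/\sqrt d]$. The points $\Delta$ and $-\tau\hat z$ are equally far from $z$, so
$$F_2/F_1=E'\big[e^{-\tau\langle\hat z,z'\rangle-\tau^2/2}\ \big|\ z'\in\mathcal B\big].$$
By (1), $\tau^2\le\ell$. Markov's inequality shows that, given $z'\in\mathcal B$, with probability at least $3/4$,
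$$\langle\hat z,z'\rangle\ge H:=\ell\sqrt d/(4\rho).$$
Hence $e^{-H^2/2}\ge\frac34F_1\ge\frac2{3n}\ge n^{-2}$, which gives $\rho\ge\frac18\ell\sqrt{d/\log n}$. By the definition of $\rho$, this forces $16\rho\le s^{1/3}\ell^{2/3}$.

The conditional law of $z'$ is invariant under negating its component orthogonal to $\hat z$. So with conditional probability at least $3/8$,
$$\langle\omega,z'\rangle\ge\langle\omega,\hat z\rangle H\ge\frac{\ell\sqrt s}{16\rho}\ge\sqrt\rho.$$
The first group thus supplies at least $\mu/3$ high samples in expectation, proving the claim.

*All balls.* Take concentric balls $\mathcal B_i$ with expected counts $\mu_i=\min(2^i,n)$, for $-1\le i\le\lceil\log_2n\rceil$. With probability at least $\frac1{36}\cdot\frac12=\frac1{72}$, the ball $\mathcal B_{-1}$ contains exactly one of $x_1,\dots,x_n$, and that sample is high.

Among these $n$ samples, let $N_i$ count those in $\mathcal B_i$ and let $G_i$ count the high ones in $\mathcal B_i$. Let $M_i$ be the sum of the negative parts of the scores in $\mathcal B_i$. Each has variance at most $2\mu_i$, and $EM_i\le2\mu_i$. Chebyshev's inequality and a geometric series give an absolute $C\ge36$ such that, with probability at least $1-1/144$, for all $i$,
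$$N_i\le C\mu_i,\qquad M_i\le C\mu_i,\qquad G_i\ge\mu_i/36\ \text{ whenever }\mu_i\ge C.$$
When both events hold, $G_i\ge\mu_i/C$ for every $i$.

Every nonempty set of nearest neighbors lies between the sample sets of some $\mathcal B_i$ and $\mathcal B_{i+1}$. It has at most $2C\mu_i$ elements and total score at least $(\sqrt\rho/C-2C)\mu_i$. For large $s_0$, its average score is at least $\sqrt\rho/(4C^2)$.

A distance-monotone average is a convex combination of the query and nearest-neighbor averages. So with overall probability at least $1/288$, all such averages satisfy $|P_{V_1}(\bar x-\theta)|^2\ge\rho/(32C^4)$. Lemma 1 with large $A$ completes the proof. ∎

## 6 Smoothing with Unlimited Samples

We now find the constant in the floor for the smoothing step alone, with arbitrary signals in $\mathbb R^d$. Let $\kappa$ be a bounded similarity such that no $\kappa(\cdot,x)$ vanishes almost everywhere. It may also depend on an independent random seed.

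For a finitely supported signal law $G$, the limit of the weighted average as $n\to\infty$ is
$$\bar x=\frac{E'[x'\kappa(x',x)]}{E'[\kappa(x',x)]},\qquad x'\sim G*N(0,I_d).$$
Let $R(\kappa)$ be the supremum of $E|\bar x-\theta|^2$ over all $G$ and $\theta$ with $G\{\theta\}\ge e^{-\ell}$, where $x=\theta+z$. Write $\kappa_a(x',x)=\exp(-a|x'-x|^2/(2-2a))$ for the Gaussian kernel.

**Theorem 4.** *Suppose $\ell\to\infty$ and $\ell^4/d\to0$, and put $\rho_*=(d\ell^2)^{1/3}$. Then*
$$\inf_\kappa R(\kappa)=(9^{1/3}+o(1))\,\rho_*,\qquad \inf_{0<a<1}R(\kappa_a)=(3+o(1))\,\rho_*.$$
*The first value is attained asymptotically by $\kappa_a$ with $a$ uniform on $(0,(3\ell/d)^{1/3})$.*

*Proof. Upper bounds.* For $\theta'\sim G$ let $\Delta=\theta'-\theta$, and define
$$\Phi(a)=\log\int e^{a\langle z,\Delta\rangle-a|\Delta|^2/2}\,dG.$$
This function is convex, with $\Phi(0)=0$ and $\Phi\ge-\ell$. Let $[\cdot]_a$ denote averages under the corresponding tilt of $G$, and put $M(a)=E[\,|\Delta|^2]_a$. For the kernel $\kappa_a$,
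$$\bar x-\theta=az+(1-a)[\Delta]_a.$$
Gaussian integration by parts gives $E\langle z,[\Delta]_a\rangle\le aM(a)$. For $a<1/2$, the error is therefore at most $a^2d+M(a)$, and
$$(1-2a)M(a)\le-2E\Phi'(a).$$

For fixed $a$, convexity gives $-\Phi'(a)\le\ell/a$. The choice $a=(\ell/d)^{1/3}$ yields $(3+o(1))\rho_*$. For $a$ uniform on $(0,\bar a)$, we integrate $\Phi'$ instead and bound the error by
$$\frac{\bar a^2d}3+\frac{2\ell}{\bar a(1-2\bar a)}.$$
At $\bar a=(3\ell/d)^{1/3}$ this is $(9^{1/3}+o(1))\rho_*$.

*Lower bounds.* Consider a sequence of similarities with $R(\kappa)/\rho_*\to r<\infty$. Let $f(y)=E'\kappa(y+z',x)$. The weighted mean of the noise in a cluster at $y$ is $\nabla\log f(y)$.

Draw $\theta\sim N(0,d^2I)$ and put $\sigma^2=d^2/(1+d^2)$. Then $\theta=\sigma^2x+\sigma\xi$, where $\xi\sim N(0,I)$ is independent of $x$ and the seed. Let $g(y)=\log f(\sigma^2x+\sigma y)$. Taking $G=\delta_\theta$ shows that $E|\nabla g(\xi)|^2\le R(\kappa)$. A Gaussian change of measure and Jensen's inequality give
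$$g(y+v)\ge g(y)+\langle\nabla g(y),v\rangle-|v|^2/2.\tag{6}$$
Put $\alpha(y)=-\langle\nabla g(y),y\rangle/\sqrt{d\rho_*}$. The variables $\alpha(\xi)$ are tight, so along a subsequence they converge in law to some $\alpha_\infty$.

Fix $\tau>0$, and let $\rho=\tau\rho_*$ and $\gamma^2=1+\rho/d$. Let $\Delta=\sqrt{\rho/d}\,\xi'$ for an independent standard Gaussian $\xi'$, and put $\xi^+=\xi+\Delta$. Since $\rho^2/d\to0$, the laws of $\xi$ and $\xi^+$ are $o(1)$ apart in total variation.

We first show that
$$g(\gamma\xi)-g(\xi^+)=o_P(1),\qquad g(\xi)-g(\xi^+/\gamma)=o_P(1).\tag{7}$$
The path $y_\phi=\gamma(\xi\cos\phi+\xi'\sin\phi)$, for $0\le\phi\le\arctan\sqrt{\rho/d}$, joins $\gamma\xi$ to $\xi^+$. Its velocity has law $N(0,\gamma^2I)$ and is independent of its position. Because $d/\rho\gg\sqrt d$, the path stays in $\{|y|^2\le d+d/\rho\}$ with probability tending to one.

On this set, the density of $N(0,\gamma^2I)$ is at most twice that of $N(0,I)$. The expected variation of $g$ along the part of the path in the set is thus at most $\gamma\sqrt{2R(\kappa)\rho/d}=o(1)$. The path $y_\phi/\gamma$ gives the second statement in the same way.

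Apply (6) from $\xi$ to $\gamma\xi$, and from $\xi^+$ to $\xi^+/\gamma$. Both moves have length $o_P(1)$, and $(\gamma-1)\sqrt{d\rho_*}\sim\tau\ell/2$. With (7), this gives
$$-\frac\tau2\alpha(\xi)-o_P(1)\le\frac{g(\xi^+)-g(\xi)}\ell\le-\frac\tau2\alpha(\xi^+)+o_P(1).\tag{8}$$
So $\arctan\alpha(\xi)-\arctan\alpha(\xi^+)\ge-o_P(1)$. This bounded variable has mean $o(1)$ by the total variation bound. By tightness, $\alpha(\xi^+)=\alpha(\xi)+o_P(1)$.

Now take $G=e^{-\ell}\delta_\theta+(1-e^{-\ell})\delta_{\theta+\sigma\Delta}$. Then
$$\bar x-\theta=\frac{(1-W)\nabla g(\xi)+W\nabla g(\xi^+)}\sigma+\sigma W\Delta,\qquad \frac W{1-W}=(e^\ell-1)e^{g(\xi^+)-g(\xi)}.$$
Given either $\xi$ or $\xi^+$, the vector $\Delta$ has mean of norm $o_P(1)$ and covariance at most $(\rho/d)I$. Its inner product with either gradient is therefore $o_P(\rho_*)$.

The vectors $\xi/\sqrt d$ and $\Delta/\sqrt\rho$ are asymptotically orthonormal. Along them, $(\bar x-\theta)/\sqrt{\rho_*}$ has components $-\alpha(\xi)+o_P(1)$ and $W\sqrt\tau+o_P(1)$. By (8), for every $\varepsilon>0$ we have $W=1-o_P(1)$ on the event $\alpha(\xi)<2/\tau-\varepsilon$. Fatou's lemma now gives
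$$r\ge E\alpha_\infty^2+\tau\,P(\alpha_\infty<2/\tau)\qquad\text{for every }\tau>0.\tag{9}$$

Let $\Gamma=r-E\alpha_\infty^2$. By (9), $\Gamma>0$ and $P(\alpha_\infty<v)\le\Gamma v/2$ for all $v>0$. Thus $\alpha_\infty$ stochastically dominates the uniform law on $(0,2/\Gamma)$, and
$$r\ge\Gamma+\frac4{3\Gamma^2}\ge9^{1/3}.$$
For a fixed Gaussian kernel, $\nabla g(\xi)=\sigma az$, so $\alpha_\infty$ is a constant. It is positive by (9), which then gives $r\ge\alpha_\infty^2+2/\alpha_\infty\ge3$. ∎

## 7 Discussion and Future work

Under the conditions of Theorem 1, screening the coordinates before computing distances improves the optimal rate from $\Psi(d)$ to $\Psi(s)$. No fixed similarity improves it further. The floor comes from the averaging rule and not from a lack of information: by Theorem 1(b), subtracting a multiple of the query gives error $O(\ell)$ once $\log n\ge s$.

These are worst-case statements about signal estimation. The hard configurations have large coefficients, and the constants in Theorems 2 and 3 are small. The results do not contradict the classification gains reported in [1].

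Theorem 2 does not cover a similarity or dictionary learned from the same data, temporal side information, or repeated smoothing. It would be useful to know how the exponent $1/3$ changes with the number of rounds, and whether Theorem 1 extends to incoherent overcomplete dictionaries with a suitable coder.
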